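\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bopt}{b^{opt}}

\title{An Elementary Proof of Optimality for a SIR Epidemic\\
With ICU and Target Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short, self-contained proof of the theorem of Avram, Freddi and Goreac on the optimal control of a SIR epidemic. The transmission rate is controlled between two positive bounds, the cost is affine in the control, the infections are capped by the capacity of intensive care units (ICU), and the immunity threshold must be crossed by a fixed time. When the infected fraction is viewed as a function of the susceptible one, both the time and the effort needed to reach the threshold decrease as this function increases, and the greedy control makes it as large as possible. Hence, for positive initial data, the greedy control is optimal whenever the constraints can be met, and it is the only optimum if effort has a positive weight in the cost. The same formulas show that the value is continuous near the data for which the target is met strictly. Only one-variable calculus is used.
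\end{abstract}

\section{Introduction}

How to keep an epidemic within the capacity of the health-care system at least cost is a question that has been studied intensively since 2020 (\cite{Angulo,MSW,AFG,FGLX}, among others). We consider it for the SIR model \cite{KM}
\begin{equation}\label{sir}
\begin{cases}
\dot s(t)=-b(t)\,s(t)\,i(t),\\
\dot i(t)=b(t)\,s(t)\,i(t)-\gamma\, i(t),
\end{cases}
\qquad s(0)=s_0>0,\quad i(0)=i_0>0.
\end{equation}
Here $\gamma>0$ and $0<\beta_*<\beta$ are given, and a \emph{control} is any Borel function $b:[0,\infty)\to[\beta_*,\beta]$. For a fixed horizon $t_f>0$ and weights $\lambda_1,\lambda_2\ge0$, one minimizes the \emph{cost}
\begin{equation}\label{cost}
J(t_f,b)=\int_0^{t_f}\big[\lambda_1+\lambda_2(\beta-b(t))\big]\,dt
\end{equation}
subject to the \emph{ICU constraint} $i\le i_M$, where $0<i_M<1$, and to the \emph{target constraint} $s(t_f)<\gamma/\beta$ or its closed version $s(t_f)\le\gamma/\beta-\eps$. We call $\int(\beta-b)\,dt$ the \emph{effort}.

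Avram, Freddi and Goreac \cite[Theorem 5.6]{AFG} showed that the solution is the \emph{greedy} control, which does not intervene until the state meets the boundary of the feasible zone, and then follows this boundary down to the immunity threshold $\gamma/\beta$. Their proof combines an existence theorem, Pontryagin's principle with measure multipliers, and a case-by-case study of the extremals. Freddi, Goreac, Li and Xu \cite[Section 3]{FGLX} gave a simpler proof of optimality, which also covers certain state-dependent costs. They compute the cost of the greedy control on three regions, differentiate it, check a Hamilton--Jacobi equation almost everywhere, and rely on a uniqueness theorem for that equation under state constraints.

Our argument is closer to two works in which $b$ is allowed to vanish, so that no arc with $b=\beta_*$ occurs. The use of $i$, as a function of $s$, in place of the control is found in Miclo, Spiro and Weibull \cite{MSW}. Molina and Rapaport \cite[Proposition 2]{MR} treat the dual problem of minimizing the peak under a budget (see also \cite{GR,MR2}). They observe that competing trajectories lie below the candidate, write the effort as a line integral, join the two trajectories by an auxiliary arc, and apply Green's theorem, as in the classical clock form method \cite{HL}. The comparison of trajectories and the differential form used below are theirs. The present note contributes the following.
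\begin{enumerate}
\item The only term of this form that involves $di$ is a multiple of $d\log i$. Once it is integrated, the effort is visibly a decreasing functional of the curve $s\mapsto i$. Optimality and uniqueness then come from one pointwise inequality, whether or not the bound $\beta_*$ is active, and however the two curves touch. No existence theorem, maximum principle, Hamilton--Jacobi equation or Green's theorem is needed.
\item The elapsed time is a decreasing functional of the same curve. This takes care of the fixed horizon, the target and the continuity of the value, so that all of \cite[Theorem 5.6]{AFG} is recovered. It also identifies exactly the values of $t_f$ and $\eps$ for which the constraints can be met.
\end{enumerate}
No result of the papers just quoted is used in the proofs.

Section \ref{Szones} describes the two relevant zones of initial data, and Section \ref{Sproblems} states the control problems. The formulas for time and effort are derived in Section \ref{Sphase}. In Section \ref{Sopt} we find the highest curve and prove the main result, Theorem \ref{main}. Conclusions follow, and a short appendix justifies the description of the zones.

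\medskip
\noindent\textbf{Notations:}
\begin{enumerate}
\item We put $\sigma:=\gamma/\beta$ and $\sigma_*:=\gamma/\beta_*$, so that $\sigma<\sigma_*$. Minimum and maximum are written $\wedge$ and $\vee$.
\item Initial data belong to $\mathbb T:=\{(s,i):\ s>0,\ i>0,\ s+i\le1\}$. Each equation in \eqref{sir} is linear in its own unknown and $s+i$ decreases, so trajectories exist for all $t\ge0$, stay in $\mathbb T$ and are Lipschitz. Identities involving time derivatives hold almost everywhere.
\end{enumerate}

\section{No-Effort and Feasible Zones}\label{Szones}

We use the terminology of \cite{AFG}; see also \cite{Angulo}.

\begin{definition}
\begin{enumerate}
\item A datum $(s_0,i_0)\in\mathbb T$ is in the \emph{feasible zone} $\cB$ if some control gives $i(t)\le i_M$ for all $t\ge0$.
\item It is in the \emph{no-effort zone} $\cA$ if the control $b\equiv\beta$ does so.
\end{enumerate}
\end{definition}

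In particular, a trajectory with $i\le i_M$ at all times stays in $\cB$. For $x>0$, let
\[
G(x):=x-\sigma\log x,\qquad
\Phi(x):=\begin{cases}
i_M&\text{if }x\le\sigma_*,\\
i_M-x+\sigma_*+\sigma_*\log(x/\sigma_*)&\text{if }x>\sigma_*,
\end{cases}
\qquad g:=\Phi+G.
\]
Then $\Phi<i_M$ on $(\sigma_*,\infty)$. Since $g'(x)=\big((x\wedge\sigma_*)-\sigma\big)/x$, the function $g$ is strictly increasing on $[\sigma,\infty)$. The state equations give, for every control,
\begin{align}
\frac{d}{dt}\big(i+G(s)\big)&=-\sigma(\beta-b)\,i\le0,\label{dG}\\
\frac{d}{dt}\big(i-\Phi(s)\big)&=\sigma_*(b-\beta_*)\,i\ge0\quad\text{while }s\ge\sigma_*.\label{dPhi}
\end{align}

\begin{remark}\label{reach}
Let $c>0$. If $b\ge c$, then $s\le\gamma/c$ after a finite time: while $s>\gamma/c$, the function $i$ increases, and so $\dot s\le-\gamma i_0$. If $b\le c$, then $i$ is non-increasing once $s\le\gamma/c$.
\end{remark}

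To a datum $(s_0,i_0)$ we attach, throughout the note, the two numbers
\[
a:=s_0\wedge\sigma,\qquad w_0:=i_0+G(s_0).
\]
The next statement is part of \cite[Theorem 2.3]{AFG}. A direct proof of a few lines is given in the Appendix.

\begin{proposition}\label{zones}
Let $(s_0,i_0)\in\mathbb T$.
\begin{enumerate}
\item $(s_0,i_0)\in\cB$ if and only if $i_0\le\Phi(s_0)$, that is, $w_0\le g(s_0)$.
\item $(s_0,i_0)\in\cA$ if and only if $w_0\le g(a)$.
\end{enumerate}
\end{proposition}

\section{The Strict and the Closed Formulation}\label{Sproblems}

From now on, $(s_0,i_0)\in\cB$ and $t_f>0$.

\begin{problem}[$\cP$]
Minimize \eqref{cost} over the controls that satisfy
\begin{itemize}
\item the ICU constraint
\begin{equation}\label{icu}
(s(t),i(t))\in\cB,\quad\text{that is,}\quad i(t)\le\Phi(s(t)),\qquad\text{for all }t\in[0,t_f];
\end{equation}
\item the target constraint $s(t_f)<\sigma$.
\end{itemize}
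\end{problem}

\begin{problem}[$\cP_\eps$]
Given $\eps>0$, minimize \eqref{cost} over the controls that satisfy \eqref{icu} and $s(t_f)\le\sigma-\eps$.
\end{problem}

A control is \emph{feasible} for one of these problems if it meets both of its constraints. The values are denoted by $V(t_f;s_0,i_0)$ and $V_\eps(t_f;s_0,i_0)$; they are $+\infty$ when no control is feasible.

\section{Phase-Plane Approach. Time and Effort}\label{Sphase}

Under any control, $s$ is continuous and strictly decreasing, so it can serve as a parameter along the trajectory.

\begin{definition}
The \emph{profile} of a control is the positive continuous function $y$, defined on the range of $s$, such that $i(t)=y(s(t))$ for all $t\ge0$.
\end{definition}

\begin{proposition}\label{formulas}
Let $b$ be a control with profile $y$, let $t\ge0$ and put $z:=s(t)$. Then
\begin{align}
t&=T_z[y]:=\frac1\gamma\left(\log\frac{i_0}{y(z)}+\int_z^{s_0}\frac{dx}{y(x)}\right),\label{time}\\
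\int_0^t\big(\beta-b(r)\big)\,dr&=E_z[y]:=\frac1\sigma\left(\log\frac{i_0}{y(z)}+\int_z^{s_0}\Big(1-\frac\sigma x\Big)\frac{dx}{y(x)}\right).\label{effort}
\end{align}
\end{proposition}

\begin{proof}
By \eqref{sir}, $\gamma i=-\dot i-\dot s$ and $b=-\dot s/(si)$. As $\sigma\beta=\gamma$, this yields
\[
\gamma=-\frac{d}{dt}\log i-\frac{\dot s}{y(s)},\qquad
\sigma(\beta-b)=-\frac{d}{dt}\log i-\Big(1-\frac\sigma s\Big)\frac{\dot s}{y(s)}.
\]
Integrate over $[0,t]$ and substitute $x=s(r)$, which is legitimate because $s$ is Lipschitz and $1/y$ is continuous.
\end{proof}

The weight $1-\sigma/x$ is positive on $(a,s_0]$, an interval which is empty if $s_0\le\sigma$. Therefore, for positive continuous functions $y_1,y_2$, the two formulas have the following consequences.
\begin{itemize}
\item[(C1)] If $y_1\le y_2$ on $[z,s_0]$, then $T_z[y_1]\ge T_z[y_2]$.
\item[(C2)] If $y_1\le y_2$ on $[a,s_0]$, then $E_a[y_1]\ge E_a[y_2]$, with equality only if $y_1=y_2$ on $[a,s_0]$.
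\end{itemize}

\section{The Highest Profile and Optimal Controls}\label{Sopt}

In view of (C1) and (C2), we look for the highest profile that the ICU constraint allows. Set
\begin{equation}\label{ybar}
\bar y(x):=\min\{w_0,\ g(x\vee a)\}-G(x),\qquad x>0.
\end{equation}
On $[a,s_0]$, this is just the smaller of the uncontrolled profile $w_0-G$ and the barrier $\Phi$. To the left of $a$, it continues as an uncontrolled profile.

\begin{proposition}\label{upper}
The profile $y$ of a control satisfying \eqref{icu} obeys $y\le\bar y$ on $[s(t_f),s_0]$.
\end{proposition}

\begin{proof}
By \eqref{dG}, $y+G$ is a non-decreasing function of $x$. Let $x\in[s(t_f),s_0]$, so that $x\le x\vee a\le s_0$. Then $(y+G)(x)\le(y+G)(s_0)=w_0$ and, by \eqref{icu}, $(y+G)(x)\le(y+G)(x\vee a)\le g(x\vee a)$.
\end{proof}

The bound is attained by the greedy control of \cite{AFG},
\begin{equation}\label{bopt}
\bopt(t):=\begin{cases}
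\beta&\text{if }0\le t<\tau_0,\\
\beta_*&\text{if }\tau_0\le t<\tau_1,\\[1ex]
\dfrac{\beta}{1+\beta i_M(\tau_2-t)}&\text{if }\tau_1\le t<\tau_2,\\[2ex]
\beta&\text{if }t\ge\tau_2.
\end{cases}
\end{equation}
For data in $\cA$ we take $\tau_0=\tau_1=\tau_2=0$, that is, $\bopt\equiv\beta$. For data in $\cB\setminus\cA$,
\begin{itemize}
\item $\tau_0$ is the first time $t\ge0$ at which $i=\Phi(s)$ under the control $\beta$;
\item $\tau_1$ is the first time $t\ge\tau_0$ at which $i=i_M$ when $\beta_*$ is used from $\tau_0$ on;
\item $\tau_2:=\tau_1+\big(s(\tau_1)-\sigma\big)/(\gamma i_M)$.
\end{itemize}
We denote the trajectory of $\bopt$ by $(\bar s,\bar\imath)$, and we define on $\cB$ the feedback
\begin{equation}\label{feedback}
\tilde b(s,i):=\begin{cases}
\beta_*&\text{if }i=\Phi(s)\text{ and }s>\sigma_*,\\
\gamma/s&\text{if }i=i_M\text{ and }\sigma<s\le\sigma_*,\\
\beta&\text{otherwise.}
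\end{cases}
\end{equation}

\begin{proposition}\label{greedy}
Formula \eqref{bopt} defines a control whose trajectory stays in $\cB$. The \emph{reaching time} $\bar t_f:=\inf\{t\ge0:\ \bar s(t)\le\sigma\}$ is finite, $\bar s(\bar t_f)=a$, and $\bopt=\beta$ on $[\bar t_f,\infty)$. Moreover,
\begin{equation}\label{greedyeq}
\bar\imath(t)=\bar y(\bar s(t))\quad\text{and}\quad\bopt(t)=\tilde b(\bar s(t),\bar\imath(t))\qquad\text{for all }t\ge0.
\end{equation}
\end{proposition}

\begin{proof}
The trajectory of $b\equiv\beta$ reaches $s=a$ by Remark \ref{reach}. Along it, \eqref{dG} gives
\begin{equation}\label{free}
i+G(s)=w_0,\qquad\text{hence}\qquad\Phi(s)-i=g(s)-w_0.
\end{equation}
If $(s_0,i_0)\in\cA$, then $w_0\le g(a)\le g(s\vee a)$ along this trajectory, the last inequality being strict when $s>\sigma$. All the claims then follow from \eqref{free}.

Otherwise $g(a)<w_0\le g(s_0)$. Thus $a=\sigma<s_0$, and $g(\xi)=w_0$ for exactly one $\xi\in(\sigma,s_0]$. We follow the four arcs.
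\begin{enumerate}
\item By \eqref{free}, $\tau_0$ is the time at which $s=\xi$, and $i<\Phi(s)$ before that time.
\item If $\xi\le\sigma_*$, then $\tau_1=\tau_0$. If $\xi>\sigma_*$, then by \eqref{dPhi} and Remark \ref{reach} the control $\beta_*$ moves the state along the graph of $\Phi$ to $(\sigma_*,i_M)$, where it arrives at time $\tau_1$. In both cases $\sigma<s(\tau_1)\le\sigma_*$.
\item On $[\tau_1,\tau_2]$, the pair $s=\sigma+\gamma i_M(\tau_2-t)$, $i=i_M$ has the right initial value and satisfies $\bopt s=\gamma$. So it solves \eqref{sir}, and $\bopt=\gamma/s\in[\beta_*,\beta]$. In particular, $\bar t_f=\tau_2$.
\item After $\tau_2$, the function $i$ decreases from $i_M$, and $i+G(s)=g(\sigma)$ by \eqref{dG}.
\end{enumerate}
Hence $i\le i_M$ and $\bopt=\tilde b(s,i)$ at all times. Finally, $i+G(s)$ equals $w_0$ for $s\ge\xi$, equals $g(s)$ for $\sigma\le s\le\xi$, and equals $g(\sigma)$ for $s\le\sigma$. In each case this is $\min\{w_0,g(s\vee\sigma)\}$.
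\end{proof}

\subsection{The Optimal Control}

For $\tau\ge0$, let $\omega(\tau):=\sigma-\bar s(\bar t_f+\tau)$. Like $\bar t_f$, this function depends on the initial datum. The following statement contains \cite[Theorem 5.6]{AFG}.

\begin{theorem}\label{main}
Let $(s_0,i_0)\in\cB$ (so that $s_0,i_0>0$), and let $t_f>0$ and $\eps>0$.
\begin{enumerate}
\item Problem $\cP_\eps$ has a feasible control if and only if $t_f>\bar t_f$ and $\eps\le\omega(t_f-\bar t_f)$. In that case $\bopt$ is optimal, and the value is
\begin{equation}\label{value}
\lambda_1t_f+\lambda_2E_a[\bar y].
\end{equation}
If, in addition, $\eps<\omega(t_f-\bar t_f)$, then $V_\eps(t_f;\cdot,\cdot)$ is finite and continuous on a neighbourhood of $(s_0,i_0)$ in $\cB$.
\item Problem $\cP$ has a feasible control if and only if $t_f>\bar t_f$. In that case $\bopt$ is optimal, the value is \eqref{value}, and $V(t_f;\cdot,\cdot)$ is finite and continuous on a neighbourhood of $(s_0,i_0)$ in $\cB$.
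\item The control $\bopt$ has the feedback form \eqref{feedback}. If $\lambda_2>0$, every optimal control of $\cP$ or of $\cP_\eps$ equals $\bopt$ almost everywhere on $[0,t_f]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\bar s$ is strictly decreasing, the conditions in assertions 1 and 2 mean $\bar s(t_f)\le\sigma-\eps$ and $\bar s(t_f)<\sigma$, respectively. By Proposition \ref{greedy}, they hold exactly when $\bopt$ is feasible. The feedback form is \eqref{greedyeq}.

In Steps 1--3, $b$ is any feasible control for the problem at hand, with trajectory $(s,i)$ and profile $y$. By Proposition \ref{upper}, $y\le\bar y$ on $[s(t_f),s_0]$, and this interval contains $[a,s_0]$.

\medskip
\noindent\emph{Step 1: feasibility.} Let $z:=\bar s(t_f)$. If $s(t_f)<z$, then $s$ takes the value $z$ before time $t_f$, and \eqref{time} gives $T_z[y]<t_f=T_z[\bar y]$, against (C1). So $\bar s(t_f)\le s(t_f)$, and $\bopt$ is feasible as well.

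\medskip
\noindent\emph{Step 2: optimality.} Let $t_a\in[0,t_f]$ be the time at which $s=a$. By \eqref{effort}, (C2) and Proposition \ref{greedy},
\begin{equation}\label{chain}
\int_0^{t_f}(\beta-b)\,dt\ \ge\ \int_0^{t_a}(\beta-b)\,dt=E_a[y]\ \ge\ E_a[\bar y]=\int_0^{t_f}(\beta-\bopt)\,dt.
\end{equation}
Thus $\bopt$ is optimal, and its cost is \eqref{value}.

\medskip
\noindent\emph{Step 3: uniqueness.} If $\lambda_2>0$ and $b$ is optimal, both inequalities in \eqref{chain} are equalities. The second gives $y=\bar y$ on $[a,s_0]$, by (C2). By \eqref{time}, the two trajectories then cross each level $z\in[a,s_0]$ at the same time. So $t_a=\bar t_f$, the trajectories agree on $[0,t_a]$, and $b=-\dot s/(si)=\bopt$ a.e.\ there. The first equality gives $b=\beta=\bopt$ a.e.\ on $[t_a,t_f]$.

\medskip
\noindent\emph{Step 4: continuity.} By \eqref{ybar}, $\bar y(x)$ is jointly continuous in $(x,s_0,i_0)$. It is positive on $[a,s_0]$, where it is a profile. Hence \eqref{value} is continuous on $\cB$, and it remains to check that the inequality $\bar s(t_f)<c$, with $c=\sigma-\eps$ or $c=\sigma$, persists for nearby data. Choose $t\in(0,t_f)$ such that $z:=\bar s(t)<c$. Then
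\[
z<s_0,\qquad m:=\min_{[z,s_0]}\bar y>0,\qquad T_z[\bar y]<t_f.
\]
With $z$ kept fixed, these three inequalities remain true for all nearby data in $\cB$. For such data, $\frac{d}{dt}\bar s\le-\beta_*zm$ while $\bar s\ge z$. So the level $z$ is reached, and by \eqref{time} this happens at time $T_z[\bar y]<t_f$. Therefore $\bar s(t_f)<z<c$.
\end{proof}

\begin{remark}
\begin{enumerate}
\item In \cite{AFG} the first arc ends at $\tau_0\wedge\tau_1$, which is $\tau_0$ because $\Phi\le i_M$. The feedback is written there in terms of the upper boundaries of $\cA$ and $\cB$, and \eqref{feedback} is the same function in coordinates, completed at the corner $(\sigma_*,i_M)$. Our conventions make explicit the degenerate cases $(s_0,i_0)\in\cA$, $i_0=i_M$ and $s_0<\sigma$. The standing assumption of \cite{AFG} that the zero of $\Phi$ is at most $1$ is not needed.
\item The condition $\lambda_2>0$, also present in \cite[Theorem 5.2]{AFG}, cannot be dropped from assertion 3: for $\lambda_2=0$ all controls have the same cost.
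\item Uniqueness holds from every datum in $\cB$, including the upper boundary of $\cA$ and the corner $(\sigma_*,i_M)$, which form the exceptional set in \cite[Theorem 5.6]{AFG}. Thus, for $\lambda_2>0$, any optimal feedback agrees with $\tilde b$ at almost every time along its trajectories. If the optimal control that it generates from $(s_0,i_0)$ is right-continuous at $t=0$, as $\bopt$ is, then it agrees with $\tilde b$ at the point $(s_0,i_0)$ itself.
\end{enumerate}
\end{remark}

\section{Conclusions}

For the model \eqref{sir} with positive initial data and the affine cost \eqref{cost}, the theorem of Avram, Freddi and Goreac rests on two facts:
\begin{itemize}
\item among the trajectories that respect the ICU constraint, the greedy one has the most infected individuals at each level of the susceptible population;
\item a higher curve reaches the immunity threshold sooner and with less effort.
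\end{itemize}
The horizon and the target therefore decide only whether the problem is feasible. When it is, they have no influence on the optimal strategy.

\section{Appendix}

\begin{proof}[Proof of Proposition \ref{zones}]
1. By Remark \ref{reach}, every trajectory has a first time $t_*\ge0$ at which $s\le\sigma_*$, and then $\Phi(s(t_*))=i_M$. If $i_0>\Phi(s_0)$, then \eqref{dPhi} gives $i(t_*)>i_M$, whatever the control. If $i_0\le\Phi(s_0)$, take $b\equiv\beta_*$. Then \eqref{dPhi} gives $i\le\Phi(s)\le i_M$ on $[0,t_*]$, and $i$ is non-increasing afterwards.

2. Under $b\equiv\beta$, Remark \ref{reach} shows that $s$ reaches $a$ and that $i$ is largest at that moment. By \eqref{dG}, this largest value is $w_0-G(a)$. Since $\Phi(a)=i_M$, it is at most $i_M$ if and only if $w_0\le g(a)$.
\end{proof}

\end{document}
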